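\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,enumerate}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{deff}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dK}{\mathbb{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\ve}{\varepsilon}
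\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Optimal large deviations for the Ornstein-Uhlenbeck process]
{Optimal large deviations and concentration inequalities for the drift matrix of the Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best possible large deviation rate for estimating the drift matrix of an Ornstein-Uhlenbeck process from one trajectory, in any dimension and for any mixture of stable, unstable and explosive eigenvalues. One explicit estimator attains this rate, on all sets at once, at every matrix whose explosive eigenvalues have geometric multiplicity one. No estimator is consistent on a larger class, and the maximum likelihood estimator is optimal at no matrix. The optimal rate is Bahadur's entropy bound when the explosive eigenvalues are simple. At an explosive Jordan block, no locally uniformly consistent estimator reaches that bound, and we compute the exact correction. We also prove finite-time concentration inequalities with the optimal exponent.
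\end{abstract}

\maketitle

\section{INTRODUCTION}

A single trajectory of the $d$-dimensional Ornstein-Uhlenbeck process
\begin{equation}
\label{OU}
dX_t=AX_t\,dt+dW_t,\qquad X_0=0,
\end{equation}
is recorded up to time $T$. Here $(W_t)$ is a standard Brownian motion and the real matrix $A$ has to be estimated. We write $\dP_A$ for the law of the process and $(\cF_t)$ for its filtration. An eigenvalue is called stable, unstable or explosive when its real part is negative, zero or positive, and the three types may coexist. A matrix is stable if all its eigenvalues are. The maximum likelihood estimator (MLE) is
\begin{equation}
\label{MLE}
\wh A_T=\Bigl(\int_0^T dX_t\,X_t^\top\Bigr)S_T^{-1},\qquad S_T=\int_0^T X_tX_t^\top dt .
\end{equation}
We say that $A$ is \emph{regular} if each explosive eigenvalue has geometric multiplicity one, and we denote by $\cR$ the set of regular matrices. This is the classical condition for the consistency of least squares \cite{A59}, \cite{BL08}, \cite{PM13}. We ask how small the error probabilities of an estimator of $A$ can be, and which estimator makes them smallest.

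An argument of Bahadur \cite{B60} gives a benchmark. With $\|\cdot\|$ the Frobenius norm, the relative entropy of $\dP_B$ with respect to $\dP_A$ per unit of time tends to
\begin{equation}
\label{DEFK}
K(B,A)=\frac12\int_0^\infty\|(B-A)e^{tB}\|^2dt\in[0,+\infty],
\end{equation}
and no consistent estimator can satisfy a large deviation principle (LDP) with a rate function exceeding $K(\cdot,A)$. For independent observations, Kester and Kallenberg \cite{KK86} showed that the MLE attains Bahadur's bound in convex exponential families, whereas curved families in general have no optimal estimator. The family \eqref{OU} is curved, and it need not be ergodic.

In the stable case with $d=1$, the LDP for the MLE is due to Florens-Landais and Pham \cite{FP99}. Its rate function has a linear part, tied to non-steepness, which lies below $K$. On the other hand, the LDP for the energy \cite{BD97} shows that $-T/(2S_T)$ has rate function $K$ in this case. A similar gap between the least squares and Yule-Walker estimators was found in \cite{BGR97}. For stable multidimensional processes, large deviations of quadratic functionals are studied in \cite{BCX}, \cite{DBT}, \cite{ZS}. In discrete time, Jedra and Proutiere \cite{JP23} determine the sample complexity of stable systems up to a constant factor.

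In the unstable and explosive cases with $d=1$, the LDP for the MLE was obtained by Bercu, Coutin and Savy \cite{BCS12}, see also \cite{B01}. Bercu and Richou \cite{BR16} then treated the three cases together, through the couple $(X_T/\sqrt T,S_T/T)$, and they added concentration inequalities (CI). For matrices with explosive eigenvalues, finite-time error bounds in discrete time can be found in \cite{FTM18} and \cite{SR19}. These works do not identify the optimal exponent.

Our starting point is the role that \cite{BR16} gives to the endpoint. The loss of the MLE comes from trajectories which move to a distance of order $\sqrt T$ just before time $T$. Fitting the model backward in time separates this final motion from the rest of the trajectory. We discard its effect, except in the directions where it is too large to be accidental. The resulting estimator satisfies an LDP at every regular matrix, with a rate function given by one formula, and no locally uniformly consistent estimator does better on any open set. This rate function is $K(\cdot,A)$ exactly when the explosive eigenvalues are simple. For a single Jordan block of size $n$ with eigenvalue $\lambda>0$, Bahadur's bound leaves room for an error probability $e^{-\lambda T}$, but the best achievable one is $e^{-\lambda T/n}$.

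Two of our tools are classical. The time reversal of a stationary linear diffusion and the reflection of eigenvalues along an invariant subspace come from stochastic realization theory \cite{LP15}. The method of mixtures, which we use with a prior depending on $X_T$, is standard for self-normalized martingales \cite{APS11}, \cite{DLS09}.

Section \ref{S-LDP} presents the estimator, its LDP and its optimality, and Section \ref{S-CI} states the CI. Appendix A collects standard facts. Appendices B and C contain the proofs.

\section{Large deviations.}
\label{S-LDP}

An estimator is a family $(A_T^*)$ of $\cF_T$-measurable random matrices. All LDP are at speed $T$, in the sense of \cite{DZ98}.

\begin{deff}
An estimator is consistent at $A$ if $A_T^*\to A$ in $\dP_A$-probability. It is locally uniformly consistent if
$$\dP_{A_m}\bigl(\|A^*_{T_m}-A\|>\ve\bigr)\to0$$
for all $\ve>0$ and all sequences $T_m\to\infty$ and $A_m\to A$ with $A_m,A\in\cR$.
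\end{deff}

\subsection{The estimator}

Formula \eqref{MLE}, applied to the reversed trajectory $(X_{T-t})$, gives
$$N_T=-\wh A_T-TS_T^{-1}.$$
By It\^o's formula,
\begin{equation}
\label{LYAP}
N_TS_T+S_TN_T^\top=-X_TX_T^\top-T\,\rI .
\end{equation}
Thus $N_T$ is stable, whatever $A$ may be. Let $C_T$ be the positive definite solution of $N_TC_T+C_TN_T^\top=-\rI$. Comparison with \eqref{LYAP} shows that $TC_T\le S_T$. By simultaneous diagonalization, there are vectors $w_i$ and numbers $0<\mu_1\le\dots\le\mu_d\le1$ such that
\begin{equation}
\label{DIAG}
C_T^{-1}=\sum_{i=1}^d w_iw_i^\top,\qquad TS_T^{-1}=\sum_{i=1}^d\mu_iw_iw_i^\top .
\end{equation}
In particular, $\wh A_T=-N_T-\sum\mu_iw_iw_i^\top$. Our estimator rounds each $\mu_i$ to $0$ or $1$. For $T>1$, let $j$ be the smallest integer in $\{1,\dots,d+1\}$ such that $[T^{-j-1},T^{-j})$ contains no $\mu_i$, and set
\begin{equation}
\label{EST}
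\wt A_T=-N_T-\sum_{i:\,\mu_i\ge T^{-j}}w_iw_i^\top .
\end{equation}
This matrix does not depend on the choice of the vectors $w_i$.

\subsection{The optimal rate function}

Let $n_\lambda(A)$ be the algebraic multiplicity of $\lambda\in\dC$ as an eigenvalue of $A$. For integers $n\ge1$ and $0\le k\le n$, put
\begin{equation}
\label{GAMMA}
\gamma(n,k)=\max_{m\in\{0,\dots,n-1\}}\frac{2k(n-k)-m(m+1)}{2(n-m)} .
\end{equation}
This number is zero for $k=0$ and $k=n$, and positive otherwise. Define
\begin{equation}
\label{RATE}
I_A(B)=K(B,A)-\Gamma_A(B),\qquad
\Gamma_A(B)=\sum_{\lambda}\gamma\bigl(n_\lambda(A),n_\lambda(B)\bigr)\re\lambda,
\end{equation}
where the sum runs over the distinct explosive eigenvalues of $A$ in $\dC$. We set $I_A(B)=+\infty$ if $K(B,A)=+\infty$. Otherwise $n_\lambda(B)\le n_\lambda(A)$, by \eqref{AGREE} below, so that \eqref{RATE} makes sense.

\begin{thm}
\label{T-LDP}
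The estimator $(\wt A_T)$ is locally uniformly consistent. For every $A\in\cR$, it satisfies under $\dP_A$ an LDP with good rate function $I_A$.
\end{thm}

\begin{thm}
\label{T-OPT}
Let $(A_T^*)$ be any locally uniformly consistent estimator. For every $A\in\cR$ and every open set $G$,
\begin{equation}
\label{LOWER}
\liminf_{T\to\infty}\frac1T\log\dP_A(A_T^*\in G)\ge-\inf_{B\in G}I_A(B).
\end{equation}
If $A$ has no multiple explosive eigenvalue, then $I_A=K(\cdot,A)$ and \eqref{LOWER} holds for any estimator which is consistent at each point of $\cR$.
\end{thm}

\noindent
The last assertion is Bahadur's bound. It covers all matrices without explosive eigenvalue, including arbitrary Jordan blocks on the imaginary axis. The class $\cR$ cannot be enlarged.

\begin{thm}
\label{T-IRR}
If $A\notin\cR$, no estimator is consistent both at $A$ and at each point of $\cR$.
\end{thm}

\subsection{Comparison with maximum likelihood}

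For $d=1$ and $A=\theta$, the estimator \eqref{EST} reads
$$
\wt\theta_T=\pm\frac{X_T^2+T}{2S_T},
$$
with the plus sign if and only if $X_T^2+T>T^3$. For every real $\theta$, its rate function is
$$
I_\theta(z)=\left\{\begin{array}{cl}
-\dfrac{(z-\theta)^2}{4z}&\text{ if } z<0,\vspace{1ex}\\
0&\text{ if } z=\theta,\vspace{1ex}\\
+\infty&\text{ otherwise.}
\end{array}\right.
$$
The linear and flat parts of the three rate functions in \cite{BR16} are therefore losses of the MLE, which can be avoided. Such a loss occurs at every matrix.

\begin{cor}
\label{C-MLE}
For every $A\in\cR$, there is an open half-space $G$ such that
$$
\lim_{T\to\infty}\frac1T\log\dP_A(\wt A_T\in G)=-\infty,\qquad
\liminf_{T\to\infty}\frac1T\log\dP_A(\wh A_T\in G)>-\infty .
$$
\end{cor}

\subsection{The purely explosive case}

Put $\beta_\lambda=1$ if $\lambda$ is real, and $\beta_\lambda=2$ otherwise.

\begin{cor}
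\label{C-EXP}
Let $A\in\cR$ have only explosive eigenvalues. For all small enough $\ve>0$,
$$
\lim_{T\to\infty}\frac1T\log\dP_A\bigl(\|\wt A_T-A\|>\ve\bigr)=-\min_\lambda\frac{\beta_\lambda\re\lambda}{n_\lambda(A)},
$$
where the minimum is over the eigenvalues of $A$. No locally uniformly consistent estimator has a better exponent.
\end{cor}

\begin{rem}
A real Jordan block of size $n$ has only one invariant subspace of dimension $k$. However, the proof exhibits about $\ve^{-\gamma(n,k)}$ subspaces which are $\ve$ apart and invariant up to an error $\ve$. For $\ve=e^{-\lambda T}$, each of them gives a different way of being misled, while Bahadur's argument counts only one. This is the origin of $\Gamma_A$.
\end{rem}

\section{Concentration inequalities.}
\label{S-CI}

Rounding every $\mu_i$ to $1$ gives the simpler estimator
$$\ol A_T=-N_T-C_T^{-1},$$
which is defined for all $T>0$. Denote by $h(A)$ the sum of the real parts of the explosive eigenvalues of $A$, counted with multiplicity.

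\begin{thm}
\label{T-CI}
There are constants $c$ and $p$, depending only on $d$, such that for every matrix $A$, regular or not, and for all $T>0$ and $x\ge0$,
\begin{equation}
\label{CI}
\dP_A\bigl(K(\ol A_T,A)\ge h(A)+x\bigr)\le c\,(1+T\|A\|+Tx)^p\,e^{-Tx}.
\end{equation}
\end{thm}

\begin{cor}
\label{C-CI}
Assume that $A$ has no explosive eigenvalue. For any $T>0$ and any Borel set $G$ such that $K_G=\inf_GK(\cdot,A)$ is finite,
\begin{equation}
\label{CISET}
\dP_A(\ol A_T\in G)\le c\,(1+T\|A\|+TK_G)^p\,e^{-TK_G}.
\end{equation}
Moreover, for any $x>0$,
\begin{equation}
\label{CINORM}
\dP_A\bigl(\|\ol A_T-A\|\ge x\bigr)\le c\,(1+T\|A\|+Tx)^p\exp\Bigl(-\frac{Tx^2}{4(x+\|A\|_{\mathrm{op}})}\Bigr).
\end{equation}
\end{cor}

\noindent
For open $G$, the exponent in \eqref{CISET} matches the lower bound \eqref{LOWER}. For $d=1$, the exponent in \eqref{CINORM} is the large-time exponent of the inequalities in \cite{BR16}. We have not tried to optimize $c$ and $p$.

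\begin{cor}
\label{C-CIE}
For every matrix $A$, there is a matrix $A_-$ without explosive eigenvalue such that $A-A_-$ is symmetric, $A_-^\top A_-=A^\top A$, and \eqref{CISET}, \eqref{CINORM} hold under $\dP_A$ with $K(\cdot,A_-)$ and $\ol A_T-A_-$ in place of $K(\cdot,A)$ and $\ol A_T-A$.
\end{cor}

\noindent
In particular, $A-A^\top$ and $A^\top A$ can be estimated with exponentially small error probability at every matrix, in spite of Theorem \ref{T-IRR}.

\section*{Appendix A \\ Relative entropy and exponential tightness.}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

The laws $\dP_M$ are equivalent on $\cF_T$, and Girsanov's formula gives
\begin{equation}
\label{GIRS}
\log\frac{d\dP_M}{d\dP_0}=\tr(M^\top\wh A_TS_T)-\frac12\|MS_T^{1/2}\|^2 .
\end{equation}
The relative entropy on $\cF_T$ is therefore
\begin{equation}
\label{ENT}
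\cH(\dP_B|\dP_A)=\frac12\int_0^T(T-t)\|(B-A)e^{tB}\|^2dt\le TK(B,A).
\end{equation}
For probability measures $\dP,\dQ$ and an event $D$ with $\dQ(D)>0$, restricting the entropy to the partition $\{D,D^c\}$ yields
\begin{equation}
\label{CHANGE}
\dP(D)\ge\exp\Bigl(-\frac{\cH(\dQ|\dP)+\log2}{\dQ(D)}\Bigr).
\end{equation}
The next statement follows from a finite covering and \cite[Lemma 1.2.18]{DZ98}.

\begin{lem}
\label{L-DZ}
Let $(V_T)$ be exponentially tight, and let $I$ be lower semicontinuous. Assume that the large deviation lower bound holds with $I$ on all open sets and that, for every point $B$,
\begin{equation}
\label{LOCAL}
\inf_{G\ni B,\ G\text{ open}}\ \limsup_{T\to\infty}\frac1T\log\dP(V_T\in G)\le-I(B).
\end{equation}
Then $(V_T)$ satisfies an LDP with good rate function $I$.
\end{lem}

\section*{Appendix B \\ Proofs of the large deviation results.}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

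We drop the index $T$ from $S_T$, $N_T$ and $C_T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. We write $E_+(A)$ for the real invariant subspace associated with the explosive eigenvalues of $A$.

If $v$ is a generalized eigenvector of $B$ for an eigenvalue with nonnegative real part, the exponential polynomial $(B-A)e^{tB}v$ is square integrable only if it vanishes. Hence
\begin{equation}
\label{AGREE}
K(B,A)<\infty\ \Longrightarrow\ Bv=Av\ \text{ for every such } v.
\end{equation}
In that case $B=A$ on $E_+(B)$, and $B$ is regular if $A$ is.

Next, let $B$ be stable and let $\Sigma$ solve $B\Sigma+\Sigma B^\top=-\rI$. Then $\tr\Sigma^{-1}=-2\tr B$, and expanding the square gives
\begin{equation}
\label{KID}
K(B,A)=\frac12\|(A-B)\Sigma^{1/2}\|^2=\frac12\|(A-B-\Sigma^{-1})\Sigma^{1/2}\|^2+\tr A .
\end{equation}
The matrix $\ol A_T=CN^\top C^{-1}$ is stable and $\ol A_TC+C\ol A_T^\top=-\rI$. Since $TC\le S$, we obtain
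\begin{equation}
\label{DEFJ}
K(\ol A_T,A)\le J_T(A),\qquad\text{where}\qquad J_T(A)=\frac1{2T}\|(N+A)S^{1/2}\|^2+\tr A .
\end{equation}

\subsection*{B.1. Three lemmas on the statistic $J_T$}

\begin{lem}
\label{L-BOUND}
Assume that $T\ge1$, $\|A\|\le a$ and $J_T(A)\le L$. Then
$$C^{-1},\quad N,\quad S^{-1/2}X_T,\quad C^{-1/2}NC^{1/2},\quad S^{-1/2}NS^{1/2},\quad S^{-1/2}AS^{1/2}$$
are bounded in terms of $d$, $a$ and $L$. So is $\wt A_T$ for $T>1$.
\end{lem}

\begin{proof}
By \eqref{KID}, \eqref{DEFJ} and the Cauchy-Schwarz inequality,
$$\tr A+\tfrac12\tr C^{-1}=\tr(A-\ol A_T)\le\sqrt{2L\tr C^{-1}}.$$
This bounds $C^{-1}$. Then \eqref{KID} bounds $\ol A_T$, and hence $N$ and $\wt A_T$. Identity \eqref{LYAP} gives $|S^{-1/2}X_T|^2\le-2\tr N$.

Let $F$ be either of the two conjugates of $N$ in the statement. Its symmetric part $F_s$ is negative semidefinite with trace $\tr N$, so that
$$\|F\|^2=2\|F_s\|^2-\tr(F^2)\le2(\tr N)^2+\|N\|^2.$$
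Finally, $\|S^{-1/2}\|\lesssim T^{-1/2}$ and $\|(N+A)S^{1/2}\|\lesssim T^{1/2}$. Thus $S^{-1/2}(N+A)S^{1/2}$ is bounded as well.
\end{proof}

Under $\dP_M$, the covariance matrix of $X_T$ is $\Sigma_M=\int_0^Te^{tM}e^{tM^\top}dt$.

\begin{lem}
\label{L-KEY}
Let $T\ge1$, $\|A\|\le a$ and $L>0$. There is an event $\Omega_T$ on which $X_T^\top\Sigma_A^{-1}X_T\le4T^2$, such that $\dP_A(\Omega_T^c)\lesssim e^{-T^2}$ and, for any real $x$ and any Borel set $\cE\subset\dR^d$,
\begin{equation}
\label{KEY}
\dP_A\bigl(x\le J_T(A)\le L,\ X_T\in\cE,\ \Omega_T\bigr)\lesssim T^pe^{-Tx}\min\bigl(\vol(\cE),e^{Th(A)}\bigr).
\end{equation}
The exponent $p$ depends only on $d$, and the hidden constants on $d$, $a$ and $L$. Moreover, with $c=c(d)$, we have for all $A$, $T>0$ and $x\ge0$,
\begin{equation}
\label{JTAIL}
\dP_A\bigl(J_T(A)\ge h(A)+x\bigr)\le c\,(1+T\|A\|+Tx)^pe^{-Tx}.
\end{equation}
\end{lem}

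\begin{proof}
\emph{Step 1: the endpoint determines $S$ up to a polynomial factor.} Put
$$\Xi(y)=\rI+\sum_{j<d}A^jy\,(A^jy)^\top .$$
By Lemma \ref{L-BOUND}, $\Xi(X_T)\lesssim S$ whenever $J_T(A)\le L$.

For the opposite bound, choose $\alpha\in(0,1/T)$ such that the line $\re z=\alpha$ is at distance at least $1/(2(d+1)T)$ from the spectrum of $A$. Let $\Pi$ be the spectral projection associated with the eigenvalues to its right. Apply Cauchy's formula on two bounded rectangles with one side on this line, along which $|\det(z\rI-A)|\gtrsim T^{-d}$. It shows that, for $0\le s\le T$, both $e^{sA}(\rI-\Pi)$ and $e^{-sA}\Pi$ are polynomials in $A$ of degree less than $d$, with real coefficients $O(T^d)$. Now
$$
Y_t:=X_t-e^{(t-T)A}\Pi X_T=\int_0^te^{(t-s)A}(\rI-\Pi)dW_s-\int_t^Te^{(t-s)A}\Pi\,dW_s
$$
is a centered Gaussian vector with $\dE|Y_t|^2\le v$, for some $v\asymp T^{2d+1}$. Hence $\dE\exp(|Y_t|^2/4v)\le\sqrt2$. Let $\Omega_T$ be the event on which
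$$\int_0^T|Y_t|^2dt\le4vT^3\qquad\text{and}\qquad X_T^\top\Sigma_A^{-1}X_T\le4T^2 .$$
The inequalities of Jensen and Markov give $\dP_A(\Omega_T^c)\lesssim e^{-T^2}$. On $\Omega_T$, we have $S\lesssim T^{2d+4}\,\Xi(X_T)$. Furthermore, the factorization
$$e^{sA}=(\rI-\Pi+e^{TA}\Pi)\bigl(e^{sA}(\rI-\Pi)+e^{(s-T)A}\Pi\bigr)$$
yields $\det\Sigma_A\lesssim T^{d(2d+1)}e^{2Th(A)}$. On $\Omega_T$, the vector $X_T$ thus lies in a fixed ellipsoid of volume at most a polynomial in $T$ times $e^{Th(A)}$. It only remains to prove \eqref{KEY} with $\vol(\cE)$ in place of the minimum.

\emph{Step 2: a mixture.} For any matrix $M$, \eqref{GIRS} gives
$$
\Psi(M):=e^{T\tr M}\frac{d\dP_M}{d\dP_A}=\exp\Bigl(TJ_T(A)-\frac12\|(M+N)S^{1/2}\|^2\Bigr).
$$
By Minkowski's determinant inequality,
$$\bigl(e^{-2T\tr M}\det\Sigma_M\bigr)^{1/d}\ge\int_0^Te^{-2t\tr M/d}dt\ge\frac1{1+2\|M\|}.$$
Bounding the density of $X_T$ under $\dP_M$ by its maximum, we get for any $\phi\ge0$,
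\begin{equation}
\label{DENS}
\dE_A[\Psi(M)\phi(X_T)]\le(1+2\|M\|)^{d/2}\int\phi(y)dy .
\end{equation}
Let $\varpi(y,\cdot)$ be the density of $A+\sqrt T\,\xi\,\Xi(y)^{-1/2}$, where $\xi$ has independent standard Gaussian entries. Apply \eqref{DENS} with $\phi=\mathbf 1_\cE\,\varpi(\cdot,M)$ and integrate in $M$. Since $\Xi\ge\rI$,
\begin{equation}
\label{MIX}
\dE_A\Bigl[\mathbf 1_{X_T\in\cE}\int\Psi(M)\varpi(X_T,M)dM\Bigr]\lesssim T^{d/4}\vol(\cE).
\end{equation}
On $\Omega_T\cap\{J_T(A)\le L\}$, restrict the inner integral to $\|(M+N)S^{1/2}\|\le1$. This set has volume $\asymp(\det S)^{-d/2}$. On it,
$$\|(M-A)\Xi(X_T)^{1/2}\|^2\lesssim\|(M-A)S^{1/2}\|^2\lesssim T,$$
so that $\varpi(X_T,M)\gtrsim\det(\Xi(X_T)/T)^{d/2}$. The inner integral is therefore at least of order $T^{-d^2(2d+5)/2}e^{TJ_T(A)}$. Markov's inequality and \eqref{MIX} give \eqref{KEY}.

\emph{Step 3: scaling.} For an integer $i\ge0$, consider the event
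$$h(A)+x+i/T\le J_T(A)\le h(A)+x+(i+1)/T,$$
and put $u=\|A\|+x+(i+1)/T$. Replacing $X_t$ by $\sqrt u\,X_{t/u}$ changes $(A,T,J_T(A))$ into $(A/u,uT,J_T(A)/u)$. Apply \eqref{KEY} with $a=1$ and $L=d+1$. As $uT\ge1+Tx+i$, the event has probability $\lesssim(uT)^pe^{-Tx-i}$. Summing over $i$ proves \eqref{JTAIL}.
\end{proof}

The third lemma is deterministic. Put $Q_B(z)=\prod_{\re\lambda>0}(z-\lambda)^{n_\lambda(B)}$.

\begin{lem}
\label{L-LIM}
Let $T=T_m\to\infty$ and $A_m\to A$. For each $m$, take an outcome of the observations satisfying \eqref{LYAP}, and assume that $J_T(A_m)\to x<\infty$ and $\wt A_T\to B$. Then
\begin{equation}
\label{LIM1}
K(B,A)+h(B)\le x .
\end{equation}
Let $\Pi_m$ be the spectral projection of $A_m$ associated with the eigenvalues whose limits are explosive. Along a subsequence, there are real monic polynomials $Q_m\to Q_B$, of the same degree as $Q_B$, such that
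\begin{equation}
\label{LIM2}
|Q_m(A_m)\Pi_mX_T|\lesssim T^{d+1}+|(\rI-\Pi_m)X_T| .
\end{equation}
\end{lem}

\begin{proof}
Let $R$ be the matrix whose rows are the $w_i^\top$ of \eqref{DIAG}, and put
$$\Delta=\operatorname{diag}(\sqrt{\mu_i}),\qquad F=RNR^{-1},\qquad U=(N+A_m)R^{-1}.$$
Both $RC^{1/2}$ and $T^{-1/2}\Delta RS^{1/2}$ are orthogonal. By Lemma \ref{L-BOUND}, the matrices $R$, $F$ and $\Delta F\Delta^{-1}$ are bounded. In addition,
\begin{equation}
\label{FU}
F+F^\top=-RR^\top,\qquad \tfrac12\|U\Delta^{-1}\|^2+\tr A_m=J_T(A_m).
\end{equation}
Split the indices into a first block, where $\mu_i$ is rounded to $0$, and a second block, where it is rounded to $1$. Split the rows of $R$ and the columns of $U$ accordingly, so that $\wt A_T=-N-R_2^\top R_2$. For $i$ in the first block and $i'$ in the second,
$$\mu_i\le T^{-2},\qquad \mu_{i'}\ge T^{-d-1},\qquad \mu_i/\mu_{i'}\le1/T.$$
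It follows that $U_1\to0$ and $F_{21}\to0$. Pass to a subsequence along which the blocks have fixed sizes and $N$, $R$, $F$, $U$ converge.

We first argue with these limits, denoted by the same letters. Before passing to the limit, $R\wt A_TR^{-1}$ has diagonal blocks $-F_{11}$ and $F_{22}^\top$, lower left block $-F_{21}$, and a bounded upper right block. The spectrum of $B$ is therefore the union of those of $-F_{11}$ and $F_{22}$. By \eqref{FU}, they lie in the closed right and left half-planes respectively. Thus $h(B)=-\tr F_{11}$. From $RN=FR$ and $N+A=UR$, we also get
$$R_2B=F_{22}^\top R_2,\qquad B-A=-(U_2+R_2^\top)R_2 .$$
Consequently,
$$
\int_0^\infty R_2e^{tB}e^{tB^\top}R_2^\top dt=-\int_0^\infty e^{tF_{22}^\top}(F_{22}+F_{22}^\top)e^{tF_{22}}dt\le\rI .
$$
Since $\tr(U_2R_2)=\tr F+\tr A$ and $\|R_2\|^2=-2\tr F_{22}$, we conclude that
$$K(B,A)\le\tfrac12\|U_2+R_2^\top\|^2=\tfrac12\|U_2\|^2+\tr A+\tr F_{11}\le x-h(B),$$
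which is \eqref{LIM1}.

The kernel of the limit $R$ is invariant under $N$. On this kernel, $A$ coincides with $-N$ and with $-N-R^\top R$. The last matrix is the limit of the stable matrices $\ol A_T$, so it has no explosive eigenvalue. Hence the limit $R$ is injective on $E_+(A)$.

We return to finite $m$. For $0\le j\le d$, put $y^j=RA_m^jX_T$. Lemma \ref{L-BOUND} gives $|\Delta y^j|\lesssim\sqrt T$, whence $|y_2^j|\lesssim T^{d+1}$ and $|Uy^j|\lesssim\sqrt T$. As $y^{j+1}=-Fy^j+RUy^j$, we obtain
$$y_1^j=(-F_{11})^jy_1^0+O(T^{d+1}).$$
Let $\chi_m$ be the characteristic polynomial of $-F_{11}$. By the Cayley-Hamilton theorem, $|R\chi_m(A_m)X_T|\lesssim T^{d+1}$. For large $m$, $R$ is uniformly injective on the range of $\Pi_m$. Hence \eqref{LIM2} holds with $\chi_m$ in place of $Q_m$. Finally, write $\chi_m=Q_m\chi_m^0$, where $Q_m\to Q_B$ and the roots of $\chi_m^0$ tend to the imaginary axis. The operator $\chi_m^0(A_m)$ is uniformly invertible on the range of $\Pi_m$, and \eqref{LIM2} follows.
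\end{proof}

\subsection*{B.2. The contribution of a Jordan block}

Let $\dK$ be $\dR$ or $\dC$, of real dimension $\beta$. Let $\cP_n$ be the space of polynomials over $\dK$ of degree less than $n$. For $f=\sum f_iz^i$, put $|f|_\delta=\max|f_i|\delta^i$ and $|f|=|f|_1$. In bounded degree, $|fg|_\delta\asymp|f|_\delta|g|_\delta$ uniformly in $\delta$.

Fix $0\le k\le n$, and put $r=n-k$ and $\kappa=r-\gamma(n,k)$. Let $\cU(\ve)$ be the set of $f\in\cP_n$ such that $|f|\le1$ and
\begin{equation}
\label{PADE}
fQ=z^nH+\rho
\end{equation}
for some monic $Q$ of degree $k$ with $|Q|=1$, some $H\in\cP_k$ and some $\rho\in\cP_n$ with $|\rho|\le\ve$. Let $\cZ(\ve)$ be the set of monic $P$ of degree $r$ which divide $z^n+\rho$ for some $\rho\in\cP_r$ with $|\rho|\le\ve$.

\begin{lem}
\label{L-VOL}
For $0<\ve\le1/2$, and with constants depending only on $n$,
$$\vol\,\cU(\ve)\lesssim\ve^{\beta\kappa}\log(1/\ve).$$
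If $0<k<n$, we also have $\vol\,\cZ(\ve)\gtrsim\ve^{\beta\kappa}$, the volume being taken in $\dK^r$.
\end{lem}

\begin{proof}
The cases $k=0$ and $k=n$ are immediate, so let $0<k<n$. For $0<\delta\le1$, put
$$\psi(\delta)=\delta^{r(r+1)/2}\prod_{t=1}^r\min(1,\ve\delta^{-k-t}).$$
The function $\log\psi$ is concave and piecewise linear in $\log\delta$. Its maximum is attained at a breakpoint $\delta=\ve^{1/(k+j)}$ with $1\le j\le r$. Taking $m=r-j$ in \eqref{GAMMA}, where the terms with $m\ge r$ never exceed the term $m=r-1$, we find
\begin{equation}
\label{KAPPA}
\kappa=\min_{1\le j\le r}\frac{r(r+1)+j(j-1)}{2(k+j)},\qquad \max\psi=\ve^\kappa .
\end{equation}

\emph{Step 1: the lower bound.} Take a monic real factor $P^0$ of $z^n-1$ of degree $r$. The differential at $P^0$ of the map $P\mapsto\rho(P)=-(z^n\bmod P)$ is multiplication by $(z^n-1)/P^0$ modulo $P^0$. It is invertible because $z^n-1$ has simple roots. Let $\delta$ be a maximizing breakpoint of $\psi$, so that $\delta^n\le\ve$. By the inverse function theorem, the polynomials $P$ such that
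$$|(\rho(P)+1)_i|\le\min(1,\ve\delta^{i-n}),\qquad0\le i<r,$$
fill a volume $\gtrsim\prod_t\min(1,\ve\delta^{-k-t})^\beta$. The map $P\mapsto\delta^rP(z/\delta)$ multiplies $\rho_i$ by $\delta^{n-i}$ and volumes by $\delta^{\beta r(r+1)/2}$. It sends these polynomials into $\cZ(2\ve)$, which proves the lower bound.

\emph{Step 2: rescaling.} Let $f\in\cU(\ve)$. If $\rho=0$, then $f(0)=0$, which defines a null set. If $|H|\le|\rho|$, then $|f|\lesssim\ve$, which contributes a volume $\lesssim\ve^{\beta n}$.

Otherwise, the ratio $\delta^n|H|_\delta/|\rho|_\delta$ exceeds $1$ at $\delta=1$ and tends to $0$ with $\delta$. It changes by a bounded factor when $\delta$ is halved. We can thus find powers of two $\delta\le1$, $a\lesssim1$ and $b\ge1$ such that
$$|H|_\delta\asymp a,\qquad|\rho|_\delta\asymp a\delta^n,\qquad|Q|_\delta\asymp b\delta^k .$$
The polynomials
$$
\bar f=\frac{b\,f(\delta z)}{a\delta^r},\qquad\bar Q=\frac{Q(\delta z)}{b\delta^k},\qquad\bar H=\frac{H(\delta z)}a,\qquad\bar\rho=\frac{\rho(\delta z)}{a\delta^n}
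$$
satisfy \eqref{PADE}, and all four have norm $\asymp1$. They range over a fixed compact set of solutions of \eqref{PADE} with four nonzero entries.

We shall show that each point $(f^0,Q^0,H^0,\rho^0)$ of this compact set has a neighborhood with the following property. For fixed $(\delta,a,b)$, the polynomials $f$ whose rescaled quadruple lies in this neighborhood fill a volume
\begin{equation}
\label{CELL}
\lesssim\bigl(a\,\psi(\delta)/b\bigr)^\beta .
\end{equation}
Since $\psi(\delta)\le\min(\delta,\ve^\kappa)$, a finite covering and summation over $(\delta,a,b)$ then finish the proof.

\emph{Step 3: transversality.} Put $m=\deg f^0$, $l=\deg\rho^0$ and $u=\max(r-l-1,0)$. By \eqref{PADE}, $m\ge r+\deg H^0$. We claim that the linear forms
$$y_t(g)=\bigl(g\,(Q^0)^2\bigr)_{n-t},\qquad1\le t\le u,$$
are independent on $\cP_{m+1}$. To prove it, assume $u\ge1$ and drop the superscript $0$. A linear relation amounts to a polynomial $\varphi$ of degree at most $r-l-2$ such that
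$$\varphi Q^2=z^ng_1+g_2,\qquad\deg g_2<n-1-m.$$
Multiplying by $f$ gives $\varphi Q(z^nH+\rho)=z^ng_1f+g_2f$. Both $\varphi Q\rho$ and $g_2f$ have degree less than $n$. Hence $\varphi QH=g_1f$. Now consider
$$
\omega=zH\rho'-(nH+zH')\rho=zf'QH+f\bigl(zHQ'-(nH+zH')Q\bigr),
$$
where the equality follows from \eqref{PADE}. The second expression shows that $f$ divides $\varphi\omega$. The first shows that $\omega$ is nonzero of degree $\deg H+l$, since $l-n-\deg H\ne0$. Thus $\deg(\varphi\omega)<m$, and $\varphi=0$.

\emph{Step 4: proof of \eqref{CELL}.} In a small neighborhood, $|\bar f_m|\gtrsim1$ and $|\bar\rho_l|\gtrsim1$. As $|f|\le1$ and $|\rho|\le\ve$, this forces
\begin{equation}
\label{FORCE}
(a/b)\,\delta^{r-m}\lesssim1,\qquad a\delta^{n-l}\lesssim\ve .
\end{equation}
Put $\eta_t=\min(1,\ve\delta^{-k-t}/a)$. This sequence is nondecreasing, and $\eta_t\asymp1$ for $t>u$ by \eqref{FORCE}.

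Complete $y=(y_1,\dots,y_u)$ to linear coordinates $(y,w)$ on $\cP_{m+1}$, and apply them to the part of $\bar f$ of degree at most $m$. Fix $w$ and the coefficients of $f$ of degree greater than $m$. Let $Y\subset\dK^u$ be the bounded set of possible values of $y$. Any two solutions of \eqref{PADE} satisfy
$$(f-f^*)QQ^*\equiv\rho Q^*-\rho^*Q\pmod{z^n}.$$
After rescaling, the coefficient of degree $n-t$ of $(\bar f-\bar f^*)\bar Q\bar Q^*$ is therefore $O(\eta_t)$. Moreover, $\bar Q\bar Q^*$ is as close to $(Q^0)^2$ as we wish. For a small enough neighborhood, any $y,y^*\in Y$ thus satisfy
$$|y_t-y_t^*|\le c\,\eta_t+\tfrac12\max_s|y_s-y_s^*|,\qquad1\le t\le u .$$
It follows that a subset of $Y$ on which $y_{t+1},\dots,y_u$ vary by at most $\eta_t$ has diameter $O(\eta_t)$. In particular, $Y$ has diameter $O(\eta_u)$. A subset of diameter $O(\eta_{t+1})$ splits into $O((\eta_{t+1}/\eta_t)^{\beta(u-t)})$ subsets of diameter $O(\eta_t)$. For $u\ge1$, this gives
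$$\vol(Y)\lesssim\eta_1^{\beta u}\prod_{t=1}^{u-1}(\eta_{t+1}/\eta_t)^{\beta(u-t)}=\prod_{t=1}^u\eta_t^\beta\asymp\prod_{t=1}^r\eta_t^\beta ,$$
and the final bound is trivial for $u=0$.

We now undo the scaling $f_i=(a/b)\delta^{r-i}\bar f_i$ for $i\le m$. By \eqref{FORCE}, the factors with $r<i\le m$ are bounded. Fubini's theorem bounds the volume of the polynomials $f$ by a constant times
$$\Bigl((a/b)^{r+1}\delta^{r(r+1)/2}\prod_{t=1}^r\eta_t\Bigr)^\beta .$$
Since $b\ge1$ and $a\eta_t\lesssim\min(1,\ve\delta^{-k-t})$, this implies \eqref{CELL}.
\end{proof}

We apply this lemma in the following coordinates. Let $A\in\cR$, and let $\Lambda$ be the set of its explosive eigenvalues with nonnegative imaginary part. For $\lambda\in\Lambda$, let $\Pi_\lambda$ be the real spectral projection associated with $\{\lambda,\bar\lambda\}$, and put $\Pi=\sum_\Lambda\Pi_\lambda$. Take $n=n_\lambda(A)$, and $\dK=\dR$ or $\dC$ according as $\lambda$ is real or not. By regularity, the range of $\Pi_\lambda$ can be identified with $\cP_n$ in such a way that
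$$Af=(\lambda+z)f\bmod z^n .$$
Its invariant subspaces are the spaces $z^{n-k}\cP_k$. If $K(B,A)<\infty$, then \eqref{AGREE} shows that $E_+(B)$ is the direct sum of the spaces $z^r\cP_k$, with $k=n_\lambda(B)$ and $r=n-k$.

\subsection*{B.3. Proof of Theorem \ref{T-OPT}}

Fix $B\in G$ with $K(B,A)<\infty$, so that $B\in\cR$. If $\Gamma_A(B)=0$, consistency at $B$, \eqref{ENT} and \eqref{CHANGE} give the lower bound $-K(B,A)$. This already proves the last assertion of the theorem.

In general, call $\lambda\in\Lambda$ active if $0<k<n$. For each active $\lambda$, take a maximal family of polynomials in $\cZ(e^{-T\re\lambda-\sqrt T})$ at mutual distances at least $e^{-T\re\lambda+\sqrt T}$. By Lemma \ref{L-VOL}, it has at least $\exp(\beta\gamma(n,k)T\re\lambda-o(T))$ elements. For the other $\lambda\in\Lambda$, take the single polynomial $z^r$, with $\rho=0$.

Select one polynomial $P$ for each $\lambda$, and write $PQ=z^n+\rho$. The roots of $P$ and $Q$ are exponentially small. Define a matrix $B'$ as follows. It equals $B$ on the invariant subspace associated with the non-explosive eigenvalues of $B$. On each space $P\cP_k$, it acts by
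$$B'(Pg)=P\cdot\bigl((\lambda+z)g\bmod Q\bigr).$$
For large $T$, these subspaces form a direct decomposition of $\dR^d$, and $B'$ is regular. The family $\cN_T$ of all such matrices converges uniformly to $B$, and
\begin{equation}
\label{COUNT}
\log|\cN_T|\ge T\,\Gamma_A(B)-o(T).
\end{equation}
All the estimates below are uniform over $\cN_T$.

Let $M_Q$ be multiplication by $z$ modulo $Q$. Cauchy's formula on the circle of radius $1/T$ gives $\|e^{tM_Q}\|\lesssim T^d$ for $|t|\le T$. Besides, $(B'-A)(Pg)=-g_{k-1}\rho$. Let $\Pi'$ and $\Pi^B$ be the spectral projections of $B'$ and $B$ on their explosive subspaces. For $0\le t\le T$, we obtain
$$\|(B'-A)e^{tB'}\Pi'\|\lesssim T^de^{-\sqrt T},$$
while, by \eqref{AGREE},
$$(B'-A)e^{tB'}(\rI-\Pi')=(B-A)e^{tB}(\rI+\Pi^B-\Pi').$$
Since $\Pi'\to\Pi^B$, it follows from \eqref{ENT} that
\begin{equation}
\label{ENTB}
\cH(\dP_{B'}|\dP_A)\le TK(B,A)+o(T).
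\end{equation}

Let $D(B')$ be the event that, for each active $\lambda$, there is $g\in\cP_k$ with
$$
|\Pi_\lambda X_T-Pg|\le T^{d+1},\qquad|g|\le T^{d+1}e^{T\re\lambda},\qquad|g(0)|\ge T^{-d-1}e^{T\re\lambda}.
$$
Under $\dP_{B'}$, take for $Pg$ the component of $X_T$ in $P\cP_k$. The Gaussian vector $e^{-T\re\lambda}g$ has covariance between $c^{-1}T^{-2d}$ and $cT^{2d+1}$ times the identity. The non-explosive component of $X_T$ has second moment $O(T^{2d})$. Hence $\dP_{B'}(D(B'))\to1$.

These events are disjoint for large $T$. Indeed, if $(P,g)$ and $(P^*,g^*)$ both satisfy the above conditions, then
$$|(P-P^*)g\bmod P^*|\lesssim T^{d+1}.$$
Multiplication by $e^{-T\re\lambda}g$ modulo $P^*$ has norm $O(T^{d+1})$. Its eigenvalues are the values of this polynomial at the roots of $P^*$, and they have modulus $\gtrsim T^{-d-1}$. Its inverse is thus bounded by a power of $T$. Consequently $|P-P^*|<e^{-T\re\lambda+\sqrt T}$, which forces $P=P^*$.

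By local uniform consistency, $\dP_{B'}(A_T^*\in G)\to1$ uniformly over $\cN_T$. Apply \eqref{CHANGE} and \eqref{ENTB} to each event $D(B')\cap\{A_T^*\in G\}$ and add up. This gives
$$\dP_A(A_T^*\in G)\ge|\cN_T|\exp\bigl(-TK(B,A)-o(T)\bigr),$$
and \eqref{LOWER} follows from \eqref{COUNT}. \qed

\subsection*{B.4. Proof of Theorem \ref{T-LDP}}

\emph{Local uniform consistency.} Let $T=T_m\to\infty$ and $A_m\to A\in\cR$. Drive all the corresponding processes by the same Brownian motion. Choose $\sigma>0$ such that every explosive eigenvalue of $A$ has real part greater than $3\sigma$. With $\Pi_m$ as in Lemma \ref{L-LIM}, we have for large $m$ and all $t\ge0$,
$$\|e^{tA_m}(\rI-\Pi_m)\|\lesssim e^{\sigma t/2},\qquad\|e^{-tA_m}\Pi_m\|\lesssim e^{-2\sigma t}.$$
In particular, $e^{-TA_m}\Pi_mX_T$ converges in $L^2$ to
\begin{equation}
\label{DEFZ}
Z=\int_0^\infty e^{-sA}\Pi\,dW_s ,
\end{equation}
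which is a nondegenerate Gaussian vector of $E_+(A)$. As $A$ is regular, $Z$ is almost surely cyclic for the restriction of $A$ to $E_+(A)$.

By \eqref{JTAIL} and the continuity of $h$, every subsequence has a further subsequence along which, almost surely,
$$\limsup J_T(A_m)\le h(A),\qquad e^{-\sigma T}(\rI-\Pi_m)X_T\to0,\qquad e^{-TA_m}\Pi_mX_T\to Z .$$
By Lemma \ref{L-BOUND}, $\wt A_T$ is then bounded. Let $B$ be one of its limit points. Applying $e^{-TA_m}$ to the vector in \eqref{LIM2}, we find that $Q_B(A)Z=0$. Hence $Q_A$ divides $Q_B$, and $h(B)\ge h(A)$. Now \eqref{LIM1} gives $K(B,A)=0$, that is $B=A$. This proves local uniform consistency. The large deviation lower bound follows from Theorem \ref{T-OPT}.

\emph{Upper bound.} Exponential tightness follows from \eqref{JTAIL} and Lemma \ref{L-BOUND}. By Fatou's lemma, $K(\cdot,A)$ is lower semicontinuous. On the set where it is finite, $\Gamma_A$ is bounded and locally constant, by \eqref{AGREE} and the continuity of the spectrum. Thus $I_A$ is lower semicontinuous, and it remains to check \eqref{LOCAL}.

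Fix $B$ and $L>0$. Suppose first that $K(B,A)=\infty$. By \eqref{LIM1}, the event $\{\wt A_T\in G,\ J_T(A)\le L\}$ is negligible for a small neighborhood $G$ of $B$ and all large $T$. Then \eqref{LOCAL} follows from \eqref{JTAIL}, letting $L\to\infty$.

Suppose now that $K(B,A)<\infty$. Let $\cE_T$ be the set of $y\in\dR^d$ such that $|(\rI-\Pi)y|\le e^{\sqrt T}$ and, for each $\lambda\in\Lambda$ and with $k=n_\lambda(B)$,
$$e^{-T\re\lambda-\sqrt T}\,\Pi_\lambda y\in\cU(e^{-T\re\lambda}).$$
Since $n-\kappa=k+\gamma(n,k)$, Lemma \ref{L-VOL} gives
\begin{equation}
\label{VOLE}
\log\vol(\cE_T)\le T\bigl(h(B)+\Gamma_A(B)\bigr)+o(T).
\end{equation}
Fix $\eta>0$. We claim that, for a small neighborhood $G$ of $B$ and all large $T$, we have almost surely on $\Omega_T\cap\{\wt A_T\in G,\ J_T(A)\le L\}$,
\begin{equation}
\label{CLAIM}
J_T(A)\ge K(B,A)+h(B)-\eta\qquad\text{and}\qquad X_T\in\cE_T .
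\end{equation}
If not, there is a sequence of outcomes in $\Omega_T$ violating \eqref{CLAIM}, to which Lemma \ref{L-LIM} applies with $A_m=A$. The first condition in \eqref{CLAIM} eventually holds, by \eqref{LIM1}. On $\Omega_T$, the bound $X_T^\top\Sigma_A^{-1}X_T\le4T^2$ implies
$$|(\rI-\Pi)X_T|\lesssim T^{d+1},\qquad|\Pi_\lambda X_T|\lesssim T^{d+1}e^{T\re\lambda}.$$
Factor $Q_m(\lambda+z)$ into a monic polynomial $Q$ of degree $k$ tending to $z^k$, and a polynomial whose limit does not vanish at $0$. The latter is uniformly invertible modulo $z^n$. By \eqref{LIM2}, $|Q\,\Pi_\lambda X_T\bmod z^n|\lesssim T^{d+1}$. Hence $X_T\in\cE_T$ eventually along the subsequence, which is a contradiction.

Combining \eqref{CLAIM} with \eqref{KEY}, \eqref{JTAIL} and \eqref{VOLE}, we arrive at
$$\limsup_{T\to\infty}\frac1T\log\dP_A(\wt A_T\in G)\le\max\bigl(h(A)-L,\ \eta-I_A(B)\bigr).$$
As $L$ and $\eta$ are arbitrary, \eqref{LOCAL} holds and Lemma \ref{L-DZ} applies. \qed

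\subsection*{B.5. Reflections and the remaining proofs}

The next lemma is the classical reflection of eigenvalues, in the form that we need. The matrix $A$ is arbitrary, $\Pi$ is its spectral projection on $E_+(A)$, and $Z$ is given by \eqref{DEFZ}.

\begin{lem}
\label{L-REFL}
Let $V\subset E_+(A)$ be invariant under $A$. There is a symmetric matrix $\Phi$ with $\Phi A+A^\top\Phi=\Phi^2$ such that $A_V=A-\Phi$ satisfies $E_+(A_V)=V$ and
$$K(A_V,A)=\tfrac12\tr\Phi=h(A)-h(A_V).$$
Moreover, $\dP_{A_V}$ is the Gaussian conditional law of $X$ under $\dP_A$ given $Z\in V$.
\end{lem}

\begin{proof}
If $V=E_+(A)$, take $\Phi=0$. Otherwise, let $q$ be a linear surjection with kernel $V\oplus\ker\Pi$, and write $qA=Dq$. The covariance $\Sigma$ of $qZ$ is invertible and satisfies $D\Sigma+\Sigma D^\top=qq^\top$. Put $\Phi=q^\top\Sigma^{-1}q$. The equation for $\Phi$ and the equality $\tr\Phi=2\tr D$ follow.

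The matrix $A_V$ equals $A$ on $\ker q$, and $qA_V=D'q$ with $D'=-\Sigma D^\top\Sigma^{-1}$. This matrix is stable and $D'\Sigma+\Sigma D'^\top=-qq^\top$. We deduce that $E_+(A_V)=V$ and $K(A_V,A)=\frac12\tr\Phi$.

Given $\cF_t$, the vector $qZ$ is Gaussian with mean $e^{-tD}qX_t$ and covariance $e^{-tD}\Sigma e^{-tD^\top}$. By Bayes' formula, conditioning on $qZ=0$ has density $\exp(t\tr D-\frac12X_t^\top\Phi X_t)$ on $\cF_t$. By \eqref{GIRS} and It\^o's formula, this is $d\dP_{A_V}/d\dP_A$.
\end{proof}

\subsection*{Proof of Theorem \ref{T-IRR}.}
Let $\zeta$ have the law of $Z$, and let $V(\zeta)$ be the span of the vectors $A^j\zeta$. As $A\notin\cR$, it is a proper subspace of $E_+(A)$. The matrix $A_{V(\zeta)}$ is regular and differs from $A$.

Let $\dP^z$ be the Gaussian conditional law of $X$ given $Z=z$. By Lemma \ref{L-REFL}, $\dP_{A_V}=\int\dP^z\nu_V(dz)$ for a nondegenerate Gaussian measure $\nu_V$ on $V$. Let $O$ be a Lebesgue null subset of $E_+(A)$. For almost every real polynomial $g$ of degree less than $d$, the matrix $g(A)$ is invertible, so that $g(A)\zeta\notin O$ almost surely. By Fubini's theorem, $\nu_{V(\zeta)}(O)=0$ almost surely. The mixture over $\zeta$ of the laws $\dP_{A_{V(\zeta)}}$ is therefore absolutely continuous with respect to $\dP_A$, on the whole time axis.

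An estimator which is consistent at $A$ thus converges to $A$ in probability under this mixture. By dominated convergence, it cannot also be consistent at all the matrices $A_{V(\zeta)}$. \qed

\subsection*{Proof of Corollary \ref{C-MLE}.}
Let $G=\{B:\tr B>h(A)+1\}$. By \eqref{AGREE}, $I_A$ is infinite on the closure of $G$, which gives the first limit.

Choose $B\in G$ with distinct positive eigenvalues, and a cyclic vector $v$ of $B$. Let $\dQ_T$ be the law on $[0,T]$ of
$$Y_t+\sqrt T\bigl(e^{(t-T)B}-e^{-TB}\bigr)v,$$
where $Y$ solves \eqref{OU} with drift $-\rI$. Girsanov's formula gives $\cH(\dQ_T|\dP_A)=O(T)$. The matrix $\Sigma=\int_0^\infty e^{-sB}vv^\top e^{-sB^\top}ds$ is positive definite, and in $\dQ_T$-probability,
$$\frac{S_T}T\to\Sigma+\frac12\rI,\qquad\frac1T\int_0^TdX_t\,X_t^\top\to B\Sigma-\frac12\rI .$$
If $v$ is multiplied by a large enough constant, the limit of $\wh A_T$ belongs to $G$. We conclude by \eqref{CHANGE}. \qed

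\subsection*{Proof of Corollary \ref{C-EXP}.}
Let $B\ne A$ with $K(B,A)<\infty$. By \eqref{AGREE}, $V=E_+(B)$ is a proper invariant subspace of $A$, and the remaining eigenvalues of $B$ are stable. All such matrices $B$ thus stay at a positive distance from $A$.

Take $q$ with orthonormal rows and kernel $V$, and write $qA=Dq$ and $qB=D'q$. By \eqref{KID},
$$K(B,A)\ge K(D',D)\ge\tr D=h(A)-h(B),$$
with equality for $B=A_V$. The minimum of $I_A$ for a given $V$ is therefore $\sum_{\Lambda}\beta_\lambda\kappa_\lambda\re\lambda$, where $\kappa_\lambda$ is the number $\kappa$ of Section B.2 for $n=n_\lambda(A)$ and $k=n_\lambda(B)$. We have $\kappa=0$ for $k=n$ and $\kappa=n$ for $k=0$. Together with \eqref{KAPPA}, this shows that $\kappa\ge1/n$ for all $k<n$, with equality for $k=n-1$. Theorems \ref{T-LDP} and \ref{T-OPT} give the result. \qed

\section*{Appendix C \\ Proofs of the concentration inequalities.}
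\setcounter{section}{3}\setcounter{equation}{0}

\subsection*{Proof of Theorem \ref{T-CI}.}
Combine the pathwise inequality \eqref{DEFJ} with \eqref{JTAIL}. \qed

\subsection*{Proof of Corollary \ref{C-CI}.}
Here $h(A)=0$, so \eqref{CISET} follows from \eqref{CI} with $x=K_G$. Let $B$ be stable and let $B\Sigma+\Sigma B^\top=-\rI$. Testing this equation on the eigenvectors of $\Sigma$ shows that $\Sigma\ge\rI/(2\|B\|_{\mathrm{op}})$. By \eqref{KID},
$$K(B,A)\ge\frac{\|B-A\|^2}{4(\|B-A\|+\|A\|_{\mathrm{op}})} .$$
The right-hand side increases with $\|B-A\|$. Since $\ol A_T$ is stable, \eqref{CINORM} follows from \eqref{CI}. \qed

\subsection*{Proof of Corollary \ref{C-CIE}.}
Let $A_-=A-\Phi$ be given by Lemma \ref{L-REFL} with $V=\{0\}$. The equation for $\Phi$ says that $A_-^\top A_-=A^\top A$, so the two matrices have the same norms. With $B$ and $\Sigma$ as above, \eqref{KID} yields
$$K(B,A_-)-K(B,A)=\tr(\Phi B\Sigma)=-\tfrac12\tr\Phi=-h(A).$$
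The event in \eqref{CI} is thus $\{K(\ol A_T,A_-)\ge x\}$, and the preceding proof applies. \qed

\end{document}
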